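\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round,authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\I}{\mathbf{I}}

\begin{document}

\title{\Large Finite-Sample \textit{p}-Values along the Boosting Path\\ in High-Dimensional Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We attach \textit{p}-values for population coefficients to the path of least-squares boosting without assuming sparsity. A small amount of Gaussian noise is added to the response while the algorithm runs, and its trace in the residuals is used to remove the bias from selection and shrinkage. When the conditional law of the tested regressor is known, the \textit{p}-values are valid in finite samples and in any dimension, including in a vector autoregression with feedback. A single run gives all the tests and controls the false discovery rate. For Gaussian regression we also find how much information the path contains about a small coefficient. It is governed by the smallest prediction error of a combination of the iterates, and our estimator attains it. No continuity of the update rule is needed, and the number of passes over the data may be any vanishing fraction of the sample size. The results cover a blocked form of greedy boosting with a fixed learning rate and more steps than observations.
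\end{abstract}

\section{Introduction}

A vector autoregression (VAR) for a large panel of time series has, in each equation, about as many coefficients as observations, and often many more. Least-squares boosting (LS-Boost), introduced by \cite{friedman} and brought to VARs by \cite{lutz}, fits such an equation by moving one coefficient at a time. Its output is a path of estimates, and a user would like to know at each point of the path which variables matter.

\cite{huang} proposes a \textit{p}-value for every selected coefficient at every step, with the aim of avoiding both sparsity assumptions and restrictions on the dimension. That \textit{p}-value treats the selected model as given. Its null hypothesis concerns a quantity that changes with the step, and control of the false discovery rate (FDR) is left open. This paper asks whether the path can deliver valid \textit{p}-values for the \textit{population} coefficients, with selection accounted for, and how powerful such \textit{p}-values can be.

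Three lines of work bear on the question. The first relies on sparsity. It includes the debiased lasso of \cite{zhang}, its time series versions in \cite{adamek} and \cite{uematsu}, and inference after boosting in \cite{kueck}. The second allows dense coefficients and a dimension proportional to the sample size. For Gaussian designs, \cite{bz} and \cite{cmw} debias convex estimators, and \cite{lahiry} treat ridge regression with dependent rows. Closest to us, \cite{bt} and \cite{han} debias each iterate of a gradient method. These results are approximations. They need Lipschitz updates, and their bounds deteriorate quickly with the number of iterations. \cite{liwei} reach polynomially many iterations for particular message passing algorithms. Boosting is discontinuous and can need more steps than there are observations, so it falls outside this theory. The third line is exact. \cite{rugamer} condition on the boosting selections and test parameters of the selected model. When the law of the regressors is known, the methods of \cite{candes} and \cite{dcrt} test population hypotheses, by doubling the design or by refitting for the variables under test.

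We also assume a known conditional law for the tested regressor, and we use the following observation. Suppose a little noise is added to the residual after each pass over the data. Move the regressor in a direction orthogonal to the earlier residuals, and move the noise so as to cancel the change in the fit. The algorithm then sees exactly what it saw before, however erratic its update rule is. This invariance yields an exact identity for a debiased statistic.

The paper makes three contributions. First, we prove that identity and obtain from it finite-sample \textit{p}-values and FDR control along the path. The fitted equation may be dense or misspecified, the regressors may be non-Gaussian and serially dependent, and the response may feed back into them. Second, in Gaussian regression with $T$ observations and regressor precision matrix $\Theta$, we show that the estimator of a coefficient whose value and updates are small has variance close to $\Theta_{jj}R/T$. Here $R$ is the prediction error of the best combination of all iterates so far. We prove a matching bound on the Fisher information in the output of the algorithm. Both results hold for every update rule and for $o(T)$ passes. Third, we show that ordinary normal \textit{p}-values and the Benjamini--Hochberg procedure are asymptotically calibrated along the whole boosting path at once, and we derive the local power in a VAR.

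Several tools are borrowed. Randomizing the response is familiar from selective inference \citep{tian,rasines} and from the estimation of degrees of freedom \citep{ye}. Conditioning a Gaussian matrix on adaptive products goes back to \cite{bolthausen}, and Lemma~\ref{lem:bartlett} is close to an argument of \cite{braverman}. Orthogonalizing and optimally combining iterates appear in \cite{mw} and \cite{mamp}. We turn the identity into tests by the methods of \cite{dkl}, \cite{lai} and \cite{wang}.

Section 2 describes the algorithm and the assumptions. Section 3 gives the finite-sample \textit{p}-value. Section 4 studies the standard error. Section 5 discusses the use and the limits of the results, and Section 6 concludes. The supplement contains all proofs.

\section{A randomized LS-Boost algorithm in VAR}

Consider the $d$-dimensional VAR($p$)
\begin{equation*}
y_t=\phi_1y_{t-1}+\cdots+\phi_py_{t-p}+u_t .
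\end{equation*}
We fit one equation, say the first. Stacking $t=1,\dots,T$ gives
\begin{equation}\label{eq:model}
\y=\X\beta+\uu,\qquad \X=[\X_{(1)},\dots,\X_{(d)}],
\end{equation}
where the $T\times p$ block $\X_{(j)}$ holds the lags of series $j$. Let $x_j=(y_{j,0},\dots,y_{j,T-1})'$ and let $D$ be the $T\times T$ lag matrix. Column $s$ of $\X_{(j)}$ is $D^{s-1}x_j$ plus a vector of presample values, meaning values dated before $0$. A cross-section regression is \eqref{eq:model} with $p=1$. We write $\iota_j$ for a coordinate vector and $\|\cdot\|$ for the Euclidean or operator norm.

\subsection{The algorithm}

Fix a learning rate $\nu\in(0,1]$, a noise level $\eta>0$, a number of rounds $K$ and a number $m$ of boosting steps per round. The total number of steps is $k=Km$. Let $\tilde\Sigma$ be a positive semidefinite matrix with unit diagonal, fixed in advance as an approximation to $\X'\X/T$.

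Put $\eta_0=\eta$ and $\eta_l=\eta/\sqrt K$ for $l\ge1$. Independently of each other and of the data, draw $a\sim N(0,\eta^2\I_T)$ and $g_l\sim N(0,\eta_l^2\I_T)$ for $l=0,\dots,K$. Start from
\begin{equation*}
b_0=0,\qquad r_0=\y+a+g_0 .
\end{equation*}
Round $l\ge1$ is as follows.
\begin{itemize}
\item[] \textit{Step 1}. Set $c=\X'r_{l-1}/T$ and $\Delta_l=0$. Repeat $m$ times: choose $i$ to maximize $|c_i|$, put $\delta=\nu c_i$, add $\delta\iota_i$ to $\Delta_l$, and subtract $\delta\tilde\Sigma\iota_i$ from $c$.
\item[] \textit{Step 2}. Update
\begin{equation}\label{eq:update}
b_l=b_{l-1}+\Delta_l,\qquad r_l=r_{l-1}-\X\Delta_l+g_l .
\end{equation}
\item[] \textit{Step 3}. Continue until $l=K$.
\end{itemize}

\begin{remark}
The total variance added to each response is $3\eta^2$, and $\eta\to0$ in all limit results. With $m=1$ the algorithm is LS-Boost on regressors of unit variance, apart from this noise. With $m>1$ the correlations are recomputed every $m$ steps. Lemma~\ref{lem:boost} shows that their error in between, relative to the largest correlation at the start of the round, is at most $2\nu m$ times the largest entry of $|\X'\X/T-\tilde\Sigma|$.
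\end{remark}

Except where we say otherwise, Step 1 may be replaced by any rule with the next property.

\begin{assumption}\label{as:alg}
The residuals follow \eqref{eq:update}, and $\Delta_l$ is a measurable function of the presample and of $(r_i,\X'r_i)$, $i<l$.
\end{assumption}

This includes boosting by groups of lags, proximal gradient methods for convex or nonconvex penalties, and iterative hard thresholding.

\subsection{The law of the tested regressor}

Fix a series $j$ and a hypothesized value $\beta^0\in\mathbb R^p$ of its coefficients.

\begin{assumption}\label{as:law}
Let $\mathcal G_j$ be generated by the presample, the blocks $\X_{(i)}$ with $i\ne j$, and $\y-\X_{(j)}\beta^0$. Given $\mathcal G_j$, the vector $x_j$ has a positive density $f_j$ on $\mathbb R^T$.
\end{assumption}

To compute the test we must know $f_j$ under the null hypothesis. There are two main cases.

\begin{remark}[VAR with feedback]\label{rem:var}
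Factor the transition density as $f^{(1)}(y_{1t}\mid\text{past})\,f^{(2)}(y_{2t},\dots,y_{dt}\mid y_{1t},\text{past})$. For $j\neq1$, let the null hypothesis be that $f^{(1)}$ does not involve series $j$, and take $\beta^0=0$. The factors $f^{(1)}$ are then constant in $x_j$, so $f_j$ is proportional to $\prod_{t=0}^{T-1}f^{(2)}$. Thus $f^{(2)}$ determines the test. The equation being fitted is unrestricted, and stationarity is not needed.
\end{remark}

\begin{remark}[Exogenous regressors]\label{rem:exog}
If $\uu$ is independent of $\X$ and $\beta^0$ is the true value, then $f_j$ is the density of $x_j$ given the other regressors and the presample. Every value $\beta^0$ can be tested, so the tests can be inverted into confidence sets.
\end{remark}

\section{The finite-sample \textit{p}-value}

Let $\Delta_{l,js}$ be the update to lag $s$ of series $j$ in round $l$, and define
\begin{equation*}
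A_0=-\sum_{s=1}^p\beta^0_sD^{s-1},\qquad A_l=\sum_{s=1}^p\Delta_{l,js}D^{s-1}\quad(l\ge1).
\end{equation*}
These are scalars when $p=1$. Let $P_l$ be the orthogonal projection on the span of $(D')^{s-1}r_i$ for $s\le p$ and $i\le l$, with $P_{-1}=0$. Choose a lag $s_0$ at which to direct the test, and put
\begin{equation*}
h_l=P_l(D')^{s_0-1}a/\eta^2,\qquad w_{il}=A_i(h_l-h_{i-1}).
\end{equation*}
The vector $h_l$ is the same for all $j$. It takes the place of the residual in the usual debiasing formula.

We call $f_j$ \textit{smooth} if $-\log f_j$ is twice continuously differentiable and its Hessian is everywhere at most a $\mathcal G_j$-measurable positive definite matrix $\Lambda_j$. For a Gaussian density, $\Lambda_j$ is the precision matrix. In the smooth case let $\psi_j=-\nabla\log f_j(x_j)$ and define
\begin{equation}\label{eq:MV}
M_l=\psi_j'h_l+\sum_{i=0}^l\frac{g_i'w_{il}}{\eta_i^2},\qquad
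V_l=h_l'\Lambda_jh_l+\sum_{i=0}^l\frac{\|w_{il}\|^2}{\eta_i^2}.
\end{equation}
The sum in $M_l$ is the bias correction. It weights each past update by the part of that round's noise that survives in later residuals. For a fixed $\rho>0$, put
\begin{equation*}
\mathcal E_l=\Big(\frac{\rho}{\rho+V_l}\Big)^{1/2}\exp\Big\{\frac{M_l^2}{2(\rho+V_l)}\Big\}.
\end{equation*}

A \textit{stopping round} is a $\tau\le K$ such that the event $\{\tau\ge l\}$ is determined by the presample, $a$, $r_0,\dots,r_l$ and $\X'r_0,\dots,\X'r_{l-1}$. For real $t\in(l-1,l)$, define $h_t$ by linear interpolation, and define $M_t$ and $V_t$ by putting $h_t$ in place of $h_l$ in \eqref{eq:MV} and in $w_{il}$. Let $\varphi_i$ be the density of $g_i$.

\begin{theorem}\label{thm:exact}
Let Assumptions \ref{as:alg} and \ref{as:law} hold and let $\tau$ be a stopping round. The following statements hold for all $T$, $d$, $K$ and $\eta$.
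\begin{enumerate}
\item[(i)] For every real $\theta$,
\begin{equation}\label{eq:identity}
E\left[\frac{f_j(x_j-\theta h_\tau)}{f_j(x_j)}\prod_{i=0}^{\tau}\frac{\varphi_i(g_i-\theta w_{i\tau})}{\varphi_i(g_i)}\right]=1 .
\end{equation}
\item[(ii)] If $f_j$ is smooth, then $E\mathcal E_\tau\le1$. Hence $\min(1,1/\mathcal E_\tau)$ is a valid \textit{p}-value.
\item[(iii)] Suppose $f_j$ is Gaussian and fix $v>0$. Let $t^*$ be the first $t\in[-1,K]$ with $V_t=v$, or $K$ if there is none. With $N$ an independent standard normal variable,
\begin{equation*}
\big(M_{t^*}+\sqrt{v-V_{t^*}}\,N\big)/\sqrt v\ \sim\ N(0,1)\quad\text{exactly}.
\end{equation*}
\item[(iv)] If $p=1$ and $f_j$ is Gaussian with $\Lambda_j$ proportional to $\I_T$, then $\Pr(\max_l\mathcal E_l\ge1/\alpha)\le\alpha$ for all $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

See the supplement for the proof. When $f_j$ is not smooth, the ratio in \eqref{eq:identity}, averaged over any fixed distribution of $\theta$, can take the place of $\mathcal E_\tau$.

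Because part (ii) bounds an expectation, the dependence between variables causes no difficulty for FDR control. The rule below is that of \cite{wang}.

\begin{corollary}\label{cor:fdr}
Test $n$ series with $\beta^0=0$ at a common stopping round, and suppose that Theorem~\ref{thm:exact}(ii) applies to each true null. Order the statistics as $\mathcal E_{[1]}\ge\dots\ge\mathcal E_{[n]}$, and reject the first $r$, where $r$ is the largest index with $\mathcal E_{[r]}\ge n/(\alpha r)$, or zero if there is none. The FDR is at most $\alpha$.
\end{corollary}

\begin{remark}\label{rem:nuisance}
Some unknown parameters can be removed from $f_j$. Suppose $\psi_j$ is known up to a term $F\gamma$, where $F$ is an observed $\mathcal G_j$-measurable matrix. Let $\tilde P_l$ project on the range of $P_l$ together with the columns of $F$, and use $\tilde P_l-\tilde P_{-1}$ in the definition of $h_l$. Then $\gamma$ drops out of $M_l$, and parts (i)--(iii) hold with the same proof. For example, take a Gaussian VAR with independent errors in which, under the null, series $j$ enters only its own equation. If that equation involves a known short list of other series, only its own-lag coefficients and its error variance need to be known.
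\end{remark}

\section{The standard error when both $k$ and $T$ are large}

Theorem~\ref{thm:exact} says nothing about power. We first treat Gaussian cross-section regression, where the answer is sharp even when no iterate is consistent, and then return to the VAR.

\subsection{The information in the path}

\begin{assumption}\label{as:gauss}
We have $p=1$ and $K<T$. The rows of $\X$ are i.i.d.\ $N(0,\Sigma)$ with known $\Theta=\Sigma^{-1}$, and $\uu\sim N(0,\sigma^2\I_T)$ is independent of $\X$, with $\sigma>0$.
\end{assumption}

Here $\psi_j=\X\Theta\iota_j$ and $\Lambda_j=\Theta_{jj}\I_T$. Put $I_l=\|h_l\|^2$ and $J_l=g_0'h_l/\eta^2$. Solving $M_l=0$ for the hypothesized value gives the estimator
\begin{equation}\label{eq:est}
\hat\beta_l=\frac1{J_l}\Big\{\Theta\X'h_l+\sum_{i=1}^l\frac{g_i'(h_l-h_{i-1})}{\eta_i^2}\,\Delta_i\Big\}.
\end{equation}
The out-of-sample prediction error of a vector $b$ is $\mathcal R(b)=\sigma^2+(b-\beta)'\Sigma(b-\beta)$. Define
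\begin{equation}\label{eq:R}
R_l=\min_{c_0+\dots+c_l=1}\Big\{\mathcal R\Big(\sum_{i=0}^lc_ib_i\Big)+2\eta^2+\frac{\eta^2}K\sum_{i=1}^l(c_i+\dots+c_l)^2\Big\}.
\end{equation}
This is the error of the best affine combination of the iterates, counting the added noise. It is nonincreasing in $l$, and
\begin{equation*}
\sigma^2\le R_l\le\min_{i\le l}\mathcal R(b_i)+3\eta^2 .
\end{equation*}
Finally, let
\begin{equation*}
\kappa_{lj}=\beta_j^2/\eta^2+\sum_{i=1}^l\Delta_{ij}^2/\eta_i^2 ,
\end{equation*}
which compares coefficient $j$ and its updates with the noise level.

\begin{theorem}\label{thm:info}
Let Assumptions \ref{as:alg} and \ref{as:gauss} hold, with any $d$, $\Sigma$ and $\beta$.
\begin{enumerate}
\item[(i)] For $z>0$ let $\epsilon=3(\sqrt{K+1}+z)\sqrt{R_0/(T\eta^2)}$. With probability at least $1-4e^{-z^2/2}$, for all $l\le K$,
\begin{equation*}
|I_lR_l/T-1|\le2\epsilon+\epsilon^2,\qquad|J_lR_l/T-1|\le2\epsilon+\epsilon^2 .
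\end{equation*}
\item[(ii)] On an enlarged probability space there is a $d$-dimensional Brownian motion $B$ with covariance $\Theta$ such that, for all $l$,
\begin{equation*}
J_l(\hat\beta_l-\beta)=B(I_l)+U_l .
\end{equation*}
Here $U_{-1}=0$, and given the past and $I_l$, the increment $U_{lj}-U_{l-1,j}$ is centered normal with variance $(I_l-I_{l-1})\kappa_{lj}$.
\item[(iii)] Let the output of the algorithm consist of all $r_l$, $\X'r_l$, $a'r_l$ and $g_i'r_l$. Along the submodel $\beta+t\Theta\iota_j/\Theta_{jj}$, which moves $\beta_j$ at unit rate, its Fisher information at $t=0$ is at most
\begin{equation*}
\frac T{\Theta_{jj}}\,E\Big[\frac1{R_K}+\frac1{\sigma^2}\Big\{\min\Big(1,\frac{\kappa_{Kj}}{\Theta_{jj}}\Big)+\frac{K+1}T\Big\}\Big].
\end{equation*}
\end{enumerate}
\end{theorem}

Suppose $\sigma^2$ and $R_0$ stay between positive constants and $K=o(T)$. Let $\eta\to0$ slowly enough that $K=o(T\eta^2)$. For a variable with $\kappa_{Kj}/\Theta_{jj}\to0$, parts (i) and (ii) give the standard error
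\begin{equation}\label{eq:se}
\sqrt{\Theta_{jj}/I_l}=\{1+o_p(1)\}\sqrt{\Theta_{jj}R_l/T}.
\end{equation}
If $R_K$ converges in probability to a constant, then $\hat\beta_{Kj}$ is asymptotically normal, and by part (iii) its asymptotic variance equals the Cram\'er--Rao bound for procedures based on the same output.

\begin{remark}
Debiasing a single estimate $b$, as in \cite{cmw} and \cite{bt}, gives a variance of about $\Theta_{jj}\mathcal R(b)/T$. That variance rises when the algorithm starts to overfit. The standard error \eqref{eq:se} cannot rise, because $I_l$ is nondecreasing. It matches or improves on the best stopping step without our having to find that step. Also, $T/I_l$ estimates $R_l$ without using $\Sigma$ or a validation sample.
\end{remark}

The next result applies Theorem~\ref{thm:info} to boosting with dense coefficients and more steps than observations. Let $\Phi$ be the standard normal distribution function.

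\begin{corollary}\label{cor:boost}
Let Assumption~\ref{as:gauss} hold and let $T\to\infty$. Suppose $\Sigma$ has unit diagonal, $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/C,C]$, $\|\beta\|\le C$, $d\ge T/C$ and $\log d=o(\sqrt T)$. Run the algorithm of Section 2.1 with $\tilde\Sigma=\Sigma$, any $\nu\in(0,1]$, $m=\lceil T^{1/4}\rceil$, $\eta=T^{-1/16}$ and $k\le T^{21/20}$. Put $Z_{lj}=\sqrt{I_l/\Theta_{jj}}\,(\hat\beta_{lj}-\beta_j)$. For any nonrandom sets $\mathcal A\subset\{1,\dots,d\}$,
\begin{equation}\label{eq:ecdf}
\max_{l\le K}\ \sup_z\Big|\frac1d\sum_{j\in\mathcal A}\big(1\{Z_{lj}\le z\}-\Phi(z)\big)\Big|\to0\quad\text{in probability}.
\end{equation}
Apply the Benjamini--Hochberg procedure at level $\alpha$ to the \textit{p}-values $2\Phi(-|\hat\beta_{lj}|\sqrt{I_l/\Theta_{jj}})$, and let $d_0$ be the number of zero coefficients. For each $\delta>0$, the false discovery proportion is $\alpha d_0/d+o_p(1)$, uniformly over the rounds with at least $\delta d$ rejections.
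\end{corollary}

Since \eqref{eq:ecdf} is uniform in $l$, the round may be chosen in any way, including by cross-validation on the same data.

\subsection{Local power in a VAR}

Take $p=1$, let the entries of $\uu$ be i.i.d.\ $N(0,\sigma^2)$ with $\sigma$ fixed, and compute $M_K$ and $V_K$ for the hypothesis $\beta_j=0$. We consider two cases.
\begin{enumerate}
\item[(a)] $\X$ is independent of $\uu$, with any serial dependence, and the density $f_j$ of Remark~\ref{rem:exog} is Gaussian with nonrandom $\Lambda_j$.
\item[(b)] The data follow a stationary Gaussian VAR(1) whose spectral density has eigenvalues in $[1/C,C]$, and $f_j$ is computed as in Remark~\ref{rem:var}. At most $k$ variables are ever updated, and $k\log d=o(T\eta^2)$.
\end{enumerate}

\begin{theorem}\label{thm:power}
Let Assumption~\ref{as:alg} and either (a) or (b) hold. Suppose $\eta\to0$, $K=o(T\eta^2)$, $\|\Lambda_j\|\le C$, $\tr(\Lambda_j)/T\to\bar\lambda>0$ and $\sqrt T\beta_j\to c$. Suppose also that, in probability,
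\begin{equation}\label{eq:cons}
\min_{l\le K}\|\X(b_l-\beta)\|^2/T\to0,\qquad\sum_{l=1}^K\Delta_{lj}^2/\eta_l^2\to0 .
\end{equation}
Then $M_K/\sqrt{V_K}\to N\big(c/(\sigma\sqrt{\bar\lambda}),1\big)$ in distribution.
\end{theorem}

The first condition in \eqref{eq:cons} asks only for consistency at some unknown step, at any rate. In case (b), with regressors of unit variance and $(1+\|\beta\|_1^2)\log d=o(T)$, Lemma~\ref{lem:boost} shows that boosting with $m=1$, fixed $\nu$ and suitable $K$ and $\eta$ satisfies it. This allows $o(T/\log d)$ nonzero coefficients, whereas the usual debiasing argument needs $o(\sqrt T/\log d)$. The quantity in the second condition is observed.

\section{Additional discussions on the \textit{p}-value}

\textit{Which \textit{p}-value to report}. Theorem~\ref{thm:exact}(iii) uses normal critical values, but the variance level $v$ must be fixed in advance. Parts (ii) and (iv) let the data choose the round at the cost of a larger critical value. When $V_l=8\rho$, the $5\%$ critical value for $|M_l|/\sqrt{V_l}$ is about $3.04$. Corollary~\ref{cor:boost} shows that this cost need not be paid when error rates are averaged over many variables.

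\textit{Variables with large updates}. Theorem~\ref{thm:exact} holds whatever the size of a coefficient or its updates. Efficiency needs $\kappa_{lj}$ to be small. In the setting of Theorem~\ref{thm:info}, $V_l$ exceeds $\Theta_{jj}I_l$ by a factor of at most $1+\kappa_{lj}/\Theta_{jj}$, and we claim no efficiency for coefficients of constant size.

\textit{What must be known}. Knowledge of $f_j$ is a strong requirement in a VAR, and Remark~\ref{rem:nuisance} removes only part of it. Some restriction on the law of the regressors is needed for root-$T$ inference with dense coefficients in high dimension; see \cite{bradic}. We have not studied the effect of estimating $f_j$.

\textit{Which algorithm is covered}. The results concern the randomized algorithm, applied one equation at a time. Its perturbations vanish in the limits of Section 4, but greedy selection can amplify small changes, and we do not claim that its path stays close to that of unperturbed LS-Boost. The algorithms of \cite{huang} that select for all equations jointly are also outside our results.

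\section{Conclusions}

A slightly randomized boosting path supports finite-sample inference on population coefficients, without sparsity, once the law of the tested regressor is known. In Gaussian regression the information that the path holds about a small coefficient is determined by the best prediction that can be formed from it, and the estimator \eqref{eq:est} recovers that information. The main open problems are to allow an estimated regressor law and to remove the noise. A numerical study of the choice of $\eta$ and $m$ is also needed.

\begin{thebibliography}{99}\small
\bibitem[Adamek et al.(2023)]{adamek} Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. \textit{J. Econometrics} 235.
\bibitem[Bellec and Tan(2024)]{bt} Bellec, P. C. and Tan, K. (2024). Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856.
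\bibitem[Bellec and Zhang(2023)]{bz} Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. \textit{Ann. Statist.} 51.
\bibitem[Bolthausen(2014)]{bolthausen} Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \textit{Comm. Math. Phys.} 325.
\bibitem[Bradic et al.(2022)]{bradic} Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \textit{Ann. Statist.} 50.
\bibitem[Braverman et al.(2020)]{braverman} Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. \textit{COLT}.
\bibitem[Cand\`es et al.(2018)]{candes} Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \textit{J. R. Stat. Soc. B} 80.
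\bibitem[Celentano et al.(2023)]{cmw} Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \textit{Ann. Statist.} 51.
\bibitem[de la Pe\~na et al.(2004)]{dkl} de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \textit{Ann. Probab.} 32.
\bibitem[Friedman(2001)]{friedman} Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. \textit{Ann. Statist.} 29.
\bibitem[Han and Xu(2024)]{han} Han, Q. and Xu, X. (2024). Gradient descent inference in empirical risk minimization. arXiv:2412.09498.
\bibitem[Huang(2022)]{huang} Huang, X. (2022). Boosted \textit{p}-values for high-dimensional vector autoregression. arXiv:2211.02215.
\bibitem[Kueck et al.(2023)]{kueck} Kueck, J., Luo, Y., Spindler, M. and Wang, Z. (2023). Estimation and inference of treatment effects with $L_2$-boosting in high-dimensional settings. \textit{J. Econometrics} 234.
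\bibitem[Lahiry and Tieplova(2026)]{lahiry} Lahiry, S. and Tieplova, D. (2026). Inference in high-dimensional time series regression models. arXiv:2611.39476.
\bibitem[Lai and Siegmund(1983)]{lai} Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \textit{Ann. Statist.} 11.
\bibitem[Li and Wei(2024)]{liwei} Li, G. and Wei, Y. (2024). A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. arXiv:2401.03923.
\bibitem[L. Liu et al.(2022)]{mamp} Liu, L., Huang, S. and Kurkoski, B. M. (2022). Memory AMP. \textit{IEEE Trans. Inform. Theory} 68.
\bibitem[M. Liu et al.(2022)]{dcrt} Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. \textit{Biometrika} 109.
\bibitem[Lutz and B\"uhlmann(2006)]{lutz} Lutz, R. W. and B\"uhlmann, P. (2006). Boosting for high-multivariate responses in high-dimensional linear regression. \textit{Statist. Sinica} 16.
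\bibitem[Montanari and Wu(2022)]{mw} Montanari, A. and Wu, Y. (2022). Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
\bibitem[Rasines and Young(2023)]{rasines} Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \textit{Biometrika} 110.
\bibitem[R\"ugamer and Greven(2020)]{rugamer} R\"ugamer, D. and Greven, S. (2020). Inference for $L_2$-boosting. \textit{Stat. Comput.} 30.
\bibitem[Tian and Taylor(2018)]{tian} Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \textit{Ann. Statist.} 46.
\bibitem[Uematsu and Yamagata(2023)]{uematsu} Uematsu, Y. and Yamagata, T. (2023). Discovering the network Granger causality in large vector autoregressive models. arXiv:2303.15158.
\bibitem[Wang and Ramdas(2022)]{wang} Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \textit{J. R. Stat. Soc. B} 84.
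\bibitem[Ye(1998)]{ye} Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. \textit{J. Amer. Statist. Assoc.} 93.
\bibitem[Zhang and Zhang(2014)]{zhang} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \textit{J. R. Stat. Soc. B} 76.
\end{thebibliography}

\newpage
\section*{Supplementary Material}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection{Proofs}

\subsubsection{Lemma \ref{lem:shift}}

Fix $j$, write $x=x_j$, and condition on $\mathcal G_j$ and $a$. The whole run is then a function of $\omega=(x,g_0,\dots,g_K)$, whose density is $\pi(\omega)=f_j(x)\prod_i\varphi_i(g_i)$. Put $o_l=g_l-A_lx$ and consider the lists
\begin{equation*}
\mathcal L_l=(o_0,\ P_0x,\ o_1,\ P_1x,\ \dots,\ P_{l-1}x,\ o_l).
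\end{equation*}
The residual $r_0$ is a constant plus $o_0$. Given $r_l$, the vector $\X'r_l$ depends on $x$ only through $P_lx$. Given $\Delta_l$, the difference $r_l-r_{l-1}$ depends on $\omega$ only through $o_l$. By induction, $\Delta_i$, $A_i$, $r_i$, $P_i$ and $h_i$ are functions of $\mathcal L_l$ for all $i\le l$.

\begin{lemma}\label{lem:shift}
For $l=0,\dots,K$, let $v_l\in\mathbb R^T$ be a measurable function of $\mathcal L_l$ with $P_{l-1}v_l=0$. Let $S$ be the map that replaces $x$ by $x-\sum_lv_l$ and each $g_i$ by $g_i-A_i\sum_{l\ge i}v_l$. Then $E[\pi(S\omega)/\pi(\omega)]=1$.
\end{lemma}

\begin{proof}
We first show that, given $\mathcal L_l$, the vector $x$ has a density on the affine space $\mathcal X_l=\{\tilde x:P_{l-1}\tilde x=P_{l-1}x\}$ proportional to
\begin{equation}\label{eq:post}
f_j(\tilde x)\prod_{i=0}^l\varphi_i(o_i+A_i\tilde x).
\end{equation}
For $l=0$ this is Bayes' rule. Suppose it holds for $l$. Given $\mathcal L_l$ the projection $P_l$ is fixed, so conditioning on $P_lx$ restricts the density to $\mathcal X_{l+1}$. The matrix $A_{l+1}$ is now fixed. Since $g_{l+1}$ is independent of $(x,g_0,\dots,g_l)$, the conditional density of $o_{l+1}$ given $x=\tilde x$ is $\varphi_{l+1}(\cdot+A_{l+1}\tilde x)$. Bayes' rule gives \eqref{eq:post} for $l+1$.

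Next let $S_l$ replace $x$ by $x-v_l$ and $g_i$ by $g_i-A_iv_l$ for $i\le l$, leaving the later $g_i$ alone. This map does not change $\mathcal L_l$. To see this, go through the list in order. If the entries before $o_i$ are unchanged, so is $A_i$, and the two changes in $g_i-A_ix$ cancel. For $i<l$, the projection $P_i$ is then unchanged, and $P_iv_l=0$.

Condition on $\mathcal L_l$ and on $g_{l+1},\dots,g_K$, the latter being independent of $(x,\mathcal L_l)$. Then $\omega$ is determined by $x\in\mathcal X_l$, the map $S_l$ is a fixed translation of $\mathcal X_l$, and by \eqref{eq:post} the conditional density is proportional to $\pi(\omega)$. Translation invariance of Lebesgue measure on $\mathcal X_l$ gives
\begin{equation*}
E\big[F(S_l\omega)\,\pi(S_l\omega)/\pi(\omega)\big]=E F(\omega)
\end{equation*}
for every measurable $F\ge0$. As $\pi>0$, this says that $S_l$ preserves Lebesgue measure.

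The maps $S_{l+1},\dots,S_K$ leave $\mathcal L_l$, and hence $v_l$ and $A_0,\dots,A_l$, unchanged. Therefore $S=S_0\circ S_1\circ\dots\circ S_K$. So $S$ preserves Lebesgue measure, and the expectation in the lemma is $\int\pi\circ S=1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:exact} and Corollary \ref{cor:fdr}}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i) Take $v_l=\theta\,1\{\tau\ge l\}(h_l-h_{l-1})$ in Lemma~\ref{lem:shift}. This is a function of $\mathcal L_l$, and $P_{l-1}(P_l-P_{l-1})=0$. The only property of $\tau$ used is that $\{\tau\ge l\}$ is determined by $\mathcal G_j$, $a$ and $\mathcal L_l$. We use this more general form below.

(ii) By Taylor's theorem, the logarithm of the ratio in \eqref{eq:identity} is at least $\theta M_\tau-\theta^2V_\tau/2$, with equality when $f_j$ is Gaussian. Thus
\begin{equation}\label{eq:canon}
E\exp(\theta M_\tau-\theta^2V_\tau/2)\le1,\quad\text{with equality in the Gaussian case}.
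\end{equation}
Integrating over $\theta\sim N(0,1/\rho)$ gives $E\mathcal E_\tau\le1$, and Markov's inequality gives the \textit{p}-value.

(iii) The function $t\mapsto V_t$ is continuous and $V_{-1}=0$, so $V_{t^*}\le v$. Its restriction to $[-1,l]$ is determined by $\mathcal L_l$. Hence so is $\gamma_l=\min\{1,(t^*-l+1)_+\}$. Lemma~\ref{lem:shift} with $v_l=\theta\gamma_l(h_l-h_{l-1})$ gives equality in \eqref{eq:canon} at $t^*$. Therefore
\begin{equation*}
E\exp\{\theta(M_{t^*}+\sqrt{v-V_{t^*}}\,N)\}=E\exp\{\theta M_{t^*}+\theta^2(v-V_{t^*})/2\}=e^{\theta^2v/2}.
\end{equation*}

(iv) Now $\psi_j$ is a multiple of $x$ plus a $\mathcal G_j$-measurable vector, $g_i=o_i+A_ix$ with $A_i$ scalar, and $h_l$ and $w_{il}$ lie in the range of $P_l$. So $\mathcal E_l$ is a function of $(\mathcal L_l,P_lx)$. Let $\tau$ be the first $l$ with $\mathcal E_l\ge1/\alpha$, or $K$ if there is none. Then $\{\tau\ge l\}$ is determined by $\mathcal L_l$. Hence $E\mathcal E_\tau\le1$, and Markov's inequality applies.
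\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fdr}]
If there are $r\ge1$ rejections, the statistic of each rejected hypothesis is at least $n/(\alpha r)$. The false discovery proportion is therefore at most $\alpha/n$ times the sum of the statistics of the true nulls. Take expectations.
\end{proof}

\subsubsection{Lemma \ref{lem:bartlett}}

Under Assumption~\ref{as:gauss}, the matrix $[\X,\uu,a,g_0,\dots,g_K]$ equals $G$ times a fixed invertible matrix, where $G$ has $T$ rows and i.i.d.\ standard normal entries. Write
\begin{equation*}
r_l=\X(\beta-b_l)+\uu+a+g_0+\dots+g_l=G\mathsf f_l ,
\end{equation*}
with $\mathsf f_l$ the corresponding coefficient vector. Other linear combinations of the columns are represented in the same way. The inner product of two coefficient vectors is the population covariance of the two combinations.

The vectors $\mathsf f_l$ are linearly independent, because each involves a new $g_l$. Let $e_l$ and $q_l$ be the Gram--Schmidt orthonormalizations of $\mathsf f_l$ and of $r_l$. Let $\Pi_l$ project on the span of $e_0,\dots,e_l$, and let $\mathcal H_l$ be generated by $Ge_i$ and $G'q_i$ for $i\le l$. Assumption~\ref{as:alg} implies that $\Delta_l$, $\mathsf f_l$ and $e_l$ are $\mathcal H_{l-1}$-measurable.

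\begin{lemma}\label{lem:bartlett}
We have $G'q_l=\chi_le_l+\zeta_l$. Given $\mathcal H_{l-1}$, the variable $\chi_l>0$ is the square root of a chi-square with $T-l$ degrees of freedom, $\zeta_l\sim N(0,\I-\Pi_l)$, and the two are independent. Given $\mathcal H_l$, the matrix $(\I-P_l)G=(\I-P_l)G(\I-\Pi_l)$ has the law of $(\I-P_l)\tilde G(\I-\Pi_l)$, where $\tilde G$ is an independent copy of $G$.
\end{lemma}

\begin{proof}
The last assertion is trivial for $l=-1$. Assume it for $l-1$ and condition on $\mathcal H_{l-1}$. Then $n_l=(\I-P_{l-1})Ge_l$ is standard normal on a space of dimension $T-l$, and it is independent of $(\I-P_{l-1})G(\I-\Pi_l)$. Since $(\I-P_{l-1})r_l=(\mathsf f_l'e_l)n_l$, we have $q_l=n_l/\|n_l\|$.

It follows that $q_l'Ge_i=0$ for $i<l$ and that $q_l'Ge_l=\|n_l\|=:\chi_l$. Given $n_l$ as well, $q_l$ is fixed. So $\zeta_l=(\I-\Pi_l)G'q_l$ and $(\I-P_l)G(\I-\Pi_l)$ are orthogonal components of a standard Gaussian matrix. They are independent and have the stated laws. Finally, $\mathcal H_l$ is generated by $\mathcal H_{l-1}$, $n_l$ and $\zeta_l$, and $G\Pi_l$ has the same range as $P_l$.
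\end{proof}

\subsubsection{Proof of Theorem \ref{thm:info}}

\begin{proof}
Let $\mathsf a$, $\mathsf g$ and $\mathsf u$ represent $a/\eta^2$, $g_0/\eta^2$ and $\uu/\sigma^2$. Their norms are $1/\eta$, $1/\eta$ and $1/\sigma$, and each has inner product one with every $\mathsf f_i$. They therefore have the same projection under $\Pi_l$. The expression in braces in \eqref{eq:R} equals $\|\sum_ic_i\mathsf f_i\|^2$, so
\begin{equation}\label{eq:proj}
\|\Pi_l\mathsf a\|^2=\max_{c\ne0}\frac{(\sum_{i\le l}c_i)^2}{\|\sum_{i\le l}c_i\mathsf f_i\|^2}=\frac1{R_l}.
\end{equation}

(i) Put $\mu_i=q_i'a/\eta^2$ and $\tilde\mu_i=q_i'g_0/\eta^2$. Then
\begin{equation*}
h_l=\sum_{i\le l}\mu_iq_i,\qquad I_l=\sum_{i\le l}\mu_i^2,\qquad J_l=\sum_{i\le l}\mu_i\tilde\mu_i .
\end{equation*}
By Lemma~\ref{lem:bartlett},
\begin{equation*}
\mu_i=\chi_i\,e_i'\mathsf a+\zeta_i'\mathsf a,\qquad\tilde\mu_i=\chi_i\,e_i'\mathsf a+\zeta_i'\mathsf g .
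\end{equation*}
Let $L=\sqrt{K+1}+z$. We have $\sqrt{T-K-1}\le E\chi_i\le\sqrt T$, so $|E\chi_i-\sqrt T|\le\sqrt{K+1}$. By Gaussian concentration, $\max_i|\chi_i-\sqrt T|\le2L$ except with probability $2(K+1)e^{-L^2/2}\le2e^{-z^2/2}$.

Each $\zeta_i'\mathsf a$ is conditionally centered normal with variance at most $\eta^{-2}$. Hence $\eta^2\sum_i(\zeta_i'\mathsf a)^2$ is dominated by a chi-square with $K+1$ degrees of freedom, and it exceeds $L^2$ with probability at most $e^{-z^2/2}$. The same holds for $\mathsf g$.

Outside these events, $(\mu_i)_{i\le l}$ and $(\tilde\mu_i)_{i\le l}$ are both within
\begin{equation*}
2L/\sqrt{R_l}+L/\eta\le\epsilon\sqrt{T/R_l}
\end{equation*}
of the vector $\sqrt T(e_i'\mathsf a)_{i\le l}$. Here we used $R_l\le R_0$ and $\eta^2\le R_0$. By \eqref{eq:proj} that vector has length $\sqrt{T/R_l}$, which proves (i).

(ii) Put $\Delta_0=-\beta$, and let $\mathsf s_{lj}$ represent $\X\Theta\iota_j+\sum_{i=0}^l\Delta_{ij}g_i/\eta_i^2$. It is $\mathcal H_{l-1}$-measurable. For $n\le l$,
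\begin{equation}\label{eq:orth}
\mathsf s_{lj}'\mathsf f_n=(\beta-b_n)_j+\sum_{i=0}^n\Delta_{ij}=0 .
\end{equation}
So $\Pi_l\mathsf s_{lj}=0$, and also $\mathsf s_{lj}'\mathsf a=0$. Let $\xi_{lj}=q_l'G\mathsf s_{lj}=\zeta_l'\mathsf s_{lj}$. By Lemma~\ref{lem:bartlett}, given $\mathcal H_{l-1}$ the vector $\xi_l$ is independent of $\mu_l$, and
\begin{equation*}
\xi_l\sim N(0,\Theta+C_l),\qquad C_l=\sum_{i=0}^l\Delta_i\Delta_i'/\eta_i^2 .
\end{equation*}
Exchanging the order of summation in \eqref{eq:est} gives $J_l(\hat\beta_l-\beta)=\sum_{i\le l}\mu_i\xi_i$.

Using randomness independent of $G$, split $\xi_l=\xi_l^0+\xi_l^1$ into conditionally independent parts with laws $N(0,\Theta)$ and $N(0,C_l)$. Put $U_l=\sum_{i\le l}\mu_i\xi_i^1$. The diagonal entries of $C_l$ are $\kappa_{lj}$, so $U_l$ is as stated. Define $B$ at time $I_l$ as $\sum_{i\le l}\mu_i\xi_i^0$. Fill in the intervals with independent Brownian bridges, and continue after $I_K$ with an independent Brownian motion, all with covariance $\Theta$. Given the past and its own duration, each piece is a Brownian motion. Hence $B$ is a Brownian motion.

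(iii) Let $\mathsf w$ represent $\X\Theta\iota_j/\Theta_{jj}$, so that $\|\mathsf w\|^2=1/\Theta_{jj}$ and $\mathsf w'\mathsf u=0$. The score of the full data in the submodel is $\dot\ell=(G\mathsf w)'(G\mathsf u)$, with variance $T\|\mathsf w\|^2\|\mathsf u\|^2$. The score of a statistic is the conditional expectation of $\dot\ell$. The output is $\mathcal H_K$-measurable, so its Fisher information is at most
\begin{equation*}
\Var(\dot\ell)-E\Var(\dot\ell\mid\mathcal H_K).
\end{equation*}
Given $\mathcal H_K$, the matrix $P_KG$ is known. By Lemma~\ref{lem:bartlett}, the rest of $\dot\ell$ is a sum of $T-K-1$ independent products of two jointly normal centered variables. The variance of such a product is at least the product of the two variances. Therefore
\begin{equation*}
\Var(\dot\ell\mid\mathcal H_K)\ge(T-K-1)\big(\|\mathsf w\|^2-\|\Pi_K\mathsf w\|^2\big)\big(\|\mathsf u\|^2-\|\Pi_K\mathsf u\|^2\big),
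\end{equation*}
and the information is at most
\begin{equation*}
(K+1)\|\mathsf w\|^2\|\mathsf u\|^2+T\,E\big[\|\mathsf w\|^2\|\Pi_K\mathsf u\|^2+\|\Pi_K\mathsf w\|^2\|\mathsf u\|^2\big].
\end{equation*}
By \eqref{eq:proj}, $\|\Pi_K\mathsf u\|^2=1/R_K$. By \eqref{eq:orth}, $\Theta_{jj}^2\|\Pi_K\mathsf w\|^2\le\|\Theta_{jj}\mathsf w-\mathsf s_{Kj}\|^2=\kappa_{Kj}$. Together with $\|\Pi_K\mathsf w\|^2\le1/\Theta_{jj}$, this gives the bound.
\end{proof}

\subsubsection{Lemma \ref{lem:boost}}

\begin{lemma}\label{lem:boost}
Run the algorithm of Section 2.1, with step sizes $\delta_1,\dots,\delta_k$, and put $Q=\sum_n\delta_n^2$. Let $\varepsilon$ be the largest absolute entry of $\X'\X/T-\tilde\Sigma$. If $m=1$, it suffices to take the diagonal entries.
\begin{enumerate}
\item[(i)] At each selection in round $l$, the vector $c$ differs from the exact correlations with the current residual by at most $2\nu m\varepsilon\|\X'r_{l-1}/T\|_\infty$ in every entry.
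\item[(ii)] If $m\varepsilon\le1/2$, then $E[Q\mid\X,\y]\le2(\|\y\|^2/T+3\eta^2)$. In all cases
\begin{equation*}
\sum_j\Big(\sum_{l=1}^K\Delta_{lj}^2/\eta_l^2\Big)^{1/2}\le\frac{k\sqrt Q}{\eta\sqrt m}.
\end{equation*}
\item[(iii)] Let $m=1$, $k_0=\lceil\|\beta\|_1^2\rceil+1<K$ and $\varepsilon'=\max_l\|\X'(\uu+a+g_0+\dots+g_l)\|_\infty/T$. Then
\begin{equation*}
\min_l\frac{\|\X(b_l-\beta)\|^2}T\le\frac{2Q+\sqrt Q}{\nu\log\{(K+1)/(k_0+1)\}}+\varepsilon'\big(\|\beta\|_1+\sqrt{KQ}\big).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c^0=\X'r_{l-1}/T$ and let $\Delta$ be the update after any number of steps of round $l$. Summing over these steps,
\begin{equation}\label{eq:energy}
2\Delta'c^0-\Delta'\tilde\Sigma\Delta=\frac{2-\nu}\nu\sum\delta_n^2 .
\end{equation}
With $W=\sum|\delta_n|$ this gives $W^2/m\le\sum\delta_n^2\le2\nu W\|c^0\|_\infty$, so $W\le2\nu m\|c^0\|_\infty$. The error in $c$ is at most $\varepsilon W$, which proves (i).

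By \eqref{eq:energy} and $\|\Delta_l\|_1^2\le m\sum\delta_n^2$,
\begin{equation*}
\big(\|r_{l-1}\|^2-\|r_{l-1}-\X\Delta_l\|^2\big)/T\ge(1-m\varepsilon)\sum\delta_n^2 .
\end{equation*}
Adding $g_l$ raises the expected mean squared residual by $\eta_l^2$. Summing over rounds gives the first claim of (ii). For the second, the $j$th term is at most $(\sqrt K/\eta)\sum_l|\Delta_{lj}|$, and $\sum_{j,l}|\Delta_{lj}|\le\sqrt{kQ}$.

For (iii), $\|\X'r_{l-1}\|_\infty/T=|\delta_l|/\nu$, so H\"older's inequality gives
\begin{equation*}
\|\X(b_{l-1}-\beta)\|^2/T\le\Big(\|\beta\|_1+\sum_{i<l}|\delta_i|\Big)\big(|\delta_l|/\nu+\varepsilon'\big).
\end{equation*}
Average over $k_0<l\le K$ with weights proportional to $1/l$. The Cauchy--Schwarz and Hardy inequalities give $\sum_ll^{-1}|\delta_l|\sum_{i<l}|\delta_i|\le2Q$. Also $\|\beta\|_1\sum_{l>k_0}|\delta_l|/l\le\|\beta\|_1\sqrt{Q/k_0}\le\sqrt Q$.
\end{proof}

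\subsubsection{Proof of Corollary \ref{cor:boost}}

\begin{proof}
All $R_l$ lie between positive constants, and $K/(T\eta^2)\le T^{-3/40}$. By Theorem~\ref{thm:info}(i), $\max_l|J_l/I_l-1|\to0$ in probability, and with probability tending to one all $I_l/T$ lie in a fixed interval $[t_0,t_1]\subset(0,\infty)$.

The usual maximal inequality for Gaussian sample covariances gives $\varepsilon=O_p(\sqrt{\log d/T})$, so $m\varepsilon\to0$ in probability. Lemma~\ref{lem:boost}(ii) then yields
\begin{equation}\label{eq:kappa}
\frac1d\sum_j\sqrt{\kappa_{Kj}}\le\frac{\|\beta\|}{\eta\sqrt d}+O_p\Big(\frac k{d\,\eta\sqrt m}\Big)=O_p(T^{-1/80}).
\end{equation}
Stop the martingale $U_{lj}$ just before $\kappa_{lj}$ exceeds $\gamma$ or $I_l$ exceeds $t_1T$. Doob's inequality gives
\begin{equation*}
\Pr\Big(\max_l|U_{lj}|>\delta\sqrt T,\ \kappa_{Kj}\le\gamma,\ I_K\le t_1T\Big)\le t_1\gamma/\delta^2 .
\end{equation*}
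Put $W_j(t)=B_j(Tt)/\sqrt{Tt\,\Theta_{jj}}$ for $t\in[t_0,t_1]$. These are continuous processes with a common law that does not depend on $T$. Note that $\Theta_{jj}\ge1$. Combine Theorem~\ref{thm:info}(ii), \eqref{eq:kappa} and the last display, and let $\gamma\to0$. For every $\delta>0$,
\begin{equation}\label{eq:close}
\frac1d\#\Big\{j:\max_l|Z_{lj}-W_j(I_l/T)|>\delta\Big\}\to0\quad\text{in probability}.
\end{equation}

For fixed $t$, the $W_j(t)$ are jointly normal with unit variances, and their correlations satisfy $\sum_{i,j}|\varrho_{ij}|\le d(\sum_{i,j}\Theta_{ij}^2)^{1/2}\le Cd^{3/2}$. The maximal correlation of a normal pair is $|\varrho_{ij}|$, so $d^{-1}\sum_{j\in\mathcal A}1\{W_j(t)\le z\}$ has variance $O(d^{-1/2})$. Its difference from $|\mathcal A|\Phi(z)/d$ therefore tends to zero in probability, and by monotonicity it does so uniformly in $z$.

Given $\delta>0$, choose a finite grid in $[t_0,t_1]$ such that $W_j$ oscillates by more than $\delta$ within some cell with probability at most $\delta^2$. With probability at least $1-\delta$, this happens for at most $\delta d$ indices. The convergence is thus also uniform in $t$, and \eqref{eq:close} gives \eqref{eq:ecdf}.

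Now let $\mathcal A$ be the set of zero coefficients. If the procedure makes $n_l$ rejections in round $l$, it rejects exactly the \textit{p}-values that are at most $\alpha n_l/d$. By \eqref{eq:ecdf}, the number of false rejections is $d_0\alpha n_l/d+o_p(d)$, uniformly in $l$. Divide by $n_l\ge\delta d$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:power}}

\begin{proof}
We first show that
\begin{equation}\label{eq:h}
\|h_K-\uu/\sigma^2\|=o_p(\sqrt T).
\end{equation}
Put $\bar\uu=\uu+a+g_0$, $\bar\sigma^2=\sigma^2+2\eta^2$ and $\xi=a/\eta^2-\bar\uu/\bar\sigma^2$. Then $\xi$ is independent of $\bar\uu$, its entries have variance at most $\eta^{-2}$, and $h_K=P_K\bar\uu/\bar\sigma^2+P_K\xi$. By \eqref{eq:cons} and Doob's inequality,
\begin{equation*}
\|\bar\uu-P_K\bar\uu\|\le\min_l\|\bar\uu-r_l\|\le\min_l\|\X(b_l-\beta)\|+\max_l\|g_1+\dots+g_l\|=o_p(\sqrt T).
\end{equation*}
Since $\eta\to0$, it remains to show that $\|P_K\xi\|^2=o_p(T)$.

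In case (a), $P_K$ is a function of $(\X,\bar\uu,g_1,\dots,g_K)$ and is independent of $\xi$. So $E\|P_K\xi\|^2\le(K+1)/\eta^2=o(T)$.

In case (b), consider the stationary Gaussian process
\begin{equation*}
z_t=(y_{t-1}',\ r_{0t},\ g_{1t}/\eta_1,\dots,g_{Kt}/\eta_K,\ \eta\xi_t)' .
\end{equation*}
Its spectral density is bounded, and its last coordinate is uncorrelated with the others at the same date. The covariance matrix of the others has eigenvalues bounded away from zero, because the same is true of $\Var(y_{t-1})$, $\|\beta\|$ is bounded and $\sigma>0$.

For a fixed unit vector $v$, the sum $\sum_t(v'z_t)^2$ is a combination of $T$ independent chi-squares with bounded weights. Bernstein's inequality shows that it is within $C'(\sqrt{Tn}+n)$ of its mean with probability at least $1-2e^{-n}$. Take a union bound over all choices of $k$ of the first $d$ coordinates, joined with the last $K+2$, and over a $1/4$-net of the unit sphere for each choice. On all these sets of coordinates, the sample and population second-moment matrices differ by $O_p(\sqrt{(k\log d+K)/T})$ in operator norm.

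The range of $P_K$ lies in the span of $r_0$, $g_1,\dots,g_K$ and at most $k$ columns of $\X$. Hence $\|P_K\eta\xi\|^2=O_p(k\log d+K)=o_p(T\eta^2)$. This proves \eqref{eq:h}.

We now apply Theorem~\ref{thm:exact} with $\beta^0=0$ and the \textit{true} conditional density of $x_j$ given $\mathcal G_j$. In both cases that density is proportional to $f_j(x_j)\exp\{-\|\y-\X\beta\|^2/(2\sigma^2)\}$. It is Gaussian, with $\psi_j-\beta_j\uu/\sigma^2$ in place of $\psi_j$ and $\Lambda_j+\beta_j^2\I_T/\sigma^2$ in place of $\Lambda_j$. So equality holds in \eqref{eq:canon} for
\begin{equation*}
M_l^*=M_l-\beta_j\uu'h_l/\sigma^2,\qquad V_l^*=V_l+\beta_j^2\|h_l\|^2/\sigma^2 .
\end{equation*}
We have $\|h_l-h_{i-1}\|\le\|h_K\|$ and $\uu'\Lambda_j\uu/T\to\sigma^2\bar\lambda$ in probability. By \eqref{eq:cons} and \eqref{eq:h}, both $V_K/T$ and $V_K^*/T$ converge in probability to $v=\bar\lambda/\sigma^2$. There is also a constant $C_1$ such that $\max_lV_l^*\le C_1T$ with probability tending to one.

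Let $\tau$ be the last round before $V_l^*$ first exceeds $C_1T$, or $K$ if it never does. Then $\{\tau\ge l\}$ is determined by $\mathcal L_l$, and $\Pr(\tau=K)\to1$. For each $\theta$, the variable
\begin{equation*}
\exp\{\theta M^*_\tau/\sqrt T-\theta^2V^*_\tau/(2T)\}
\end{equation*}
has mean one. By the same identity at $2\theta$, its second moment is at most $e^{C_1\theta^2}$. So $M_\tau^*/\sqrt T$ is tight, and by uniform integrability every subsequential limit has moment generating function $e^{\theta^2v/2}$. Thus $M_K^*/\sqrt T\to N(0,v)$ in distribution. Finally, \eqref{eq:h} gives $\beta_j\uu'h_K/(\sigma^2\sqrt T)\to c/\sigma^2$ in probability, and the result follows from Slutsky's lemma.
\end{proof}

To justify the comment after Theorem~\ref{thm:power}, note that $\varepsilon'=O_p(\sqrt{\log d/T})$ in case (b). This follows from the same Bernstein bound for $\X'\uu$ and from L\'evy's maximal inequality for the added noise. The Bernstein bound also gives $\varepsilon\to0$ for the diagonal entries, so $Q=O_p(1)$. Choose $K=k$ with $1+\|\beta\|_1^2=o(K)$ and $K\log d=o(T)$, and then $\eta\to0$ with $K\log d=o(T\eta^2)$. The bound in Lemma~\ref{lem:boost}(iii) then tends to zero in probability.

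\end{document}
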